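# Fundamental bounds on the rate–reliability trade-off for erasure, list and stop-feedback decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder can avoid wrong decisions by declaring an erasure, returning a list, or waiting for more symbols. Forney's analysis of 1968 shows what random codes gain from these options, but matching converses for arbitrary codes have been missing. We prove them near capacity for every discrete memoryless channel with positive transition probabilities. For block codes, an undetected-error probability δ costs log(1/δ) nats beyond the usual dispersion term. For stop-feedback codes with mean length ℓ and error probability ε, the largest message size satisfies log M = ℓC/(1−ε) − log ℓ + O(1). This closes, for such codes, the logarithmic gap left by Polyanskiy, Poor and Verdú. For the white Gaussian channel with unlimited bandwidth, we determine the erasure and undetected-error exponents at every rate.

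## 1 Introduction

A receiver that *acts on a wrong message* often does more harm than one that *admits it does not know*. Control links, storage systems and retransmission protocols therefore tolerate occasional decoding failures, provided that almost all of them are detected.

Forney (1968) identified the optimal decoder for this purpose and evaluated it on random codes. Later work showed his analysis to be exact for several random ensembles. An ensemble converse leaves the main question unanswered, however. Could a carefully designed code detect its own errors more cheaply than a random one? How much rate must *every* code give up?

We approach these questions through an idea from conformal prediction. Behboodi, Correia, Massoli and Louizos (2025) bound the expected size of any prediction set by the distribution of the posterior probability of the true label, and then expand the bound to second order. We count only the *wrong* entries of the set, so that the posterior is replaced by the posterior *odds*. In their setting the log-posterior is a sum of independent terms. In ours it depends on an arbitrary codebook, and the main task is to remove that dependence.

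Our central result is a **bound on the posterior odds** that holds for every code and uniformly in time. It yields the **second-order rate of erasure and list decoding**, the **second-order term of stop-feedback coding**, and the optimality of the **slope of Forney's exponent at capacity**. A geometric version of the argument gives **all erasure exponents of the white Gaussian channel**.

## 2 Decoders with Variable-Size Outputs

**Notation.** Logarithms are natural and $\mathrm Q$ is the standard Gaussian tail function. Outside Section 4 and Appendix B, $W(y|x)$ is a channel on finite alphabets $\mathcal X,\mathcal Y$ with capacity $C>0$ and
$$w:=\min_{x,y}W(y|x)>0,\qquad b:=\log(1/w).$$
For an input law $P$, let $I(P)$ be the mutual information and
$$V(P)=\sum_xP(x)\operatorname{Var}_{Y\sim W(\cdot|x)}\log\frac{W(Y|x)}{PW(Y)}.$$
Let $\Pi$ be the set of capacity-achieving input laws and $q^*$ their common output law. Write $V_{\min},V_{\max}$ for the extremes of $V$ on $\Pi$. Both are positive because $w>0$ and $C>0$. Put $V_\varepsilon=V_{\min}$ for $\varepsilon<1/2$ and $V_\varepsilon=V_{\max}$ otherwise.

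The message $\mathsf m$ is uniform on $\{1,\dots,M\}$, and message $j$ has codeword $(x_{j1},x_{j2},\dots)$. Given an output law $q\ge w$, such as any $PW$, define
$$\imath(x;y)=\log\frac{W(y|x)}{q(y)}\in[-b,b],\qquad i_n(j)=\sum_{k\le n}\imath(x_{jk};Y_k),\qquad i_n=i_n(\mathsf m).$$
The *posterior log-odds* of the true message, which do not depend on $q$, are
$$L_n=i_n-\log\sum_{j\ne\mathsf m}e^{i_n(j)}.$$

**From Ordinary Decoding to Lists and Erasures.** A list decoder returns a set $\Gamma(Y_1^n)$ of messages. Its failure probability is $\mathbb P(\mathsf m\notin\Gamma)$, and its *false count* is $\mathbb E|\Gamma\setminus\{\mathsf m\}|$. An erasure decoder is a list decoder with $|\Gamma|\le1$. Its false count is the probability of an undetected error.

In a *stop-feedback code*, the decoder announces one message at a stopping time $\tau$ of the channel outputs. The codewords do not depend on those outputs. Following Polyanskiy, Poor and Verdú (2011), we allow such codes to use common randomness.

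**Definition 2.1.** $M^*(n,\varepsilon,\delta)$ is the largest size of a code of length $n$ with failure probability at most $\varepsilon$ and false count at most $\delta$. Likewise, $\ell^*(M,\varepsilon)$ is the infimum of $\mathbb E\tau$ over stop-feedback codes with $M$ messages and error probability at most $\varepsilon$.

**Research Questions and Road Map.** Random codes achieve
$$\log M\approx nC-\sqrt{nV_\varepsilon}\,\mathrm Q^{-1}(\varepsilon)-\log(1/\delta).$$
Hayashi and Tan (2015) proved that this is tight for the ensemble average on additive channels. *Is it tight over all codes?*

For stop-feedback codes of mean length $\ell$, Polyanskiy, Poor and Verdú (2011) placed the optimal $\log M$ between $\ell C/(1-\varepsilon)-\log\ell+O(1)$ and $\ell C/(1-\varepsilon)+O(1)$. *Is the logarithmic loss necessary?*

Section 3 answers both questions affirmatively. Section 4 treats the Gaussian channel. All proofs are in the appendices.

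## 3 Fundamental Bounds on the Rate–Reliability Trade-off

**The odds spectrum.** The first inequality adapts Theorem 3.1 of Behboodi et al. (2025). It is also a form of Forney's Neyman–Pearson argument, and it holds on any channel.

**Theorem 3.1.** *If a list decoder has failure probability at most $\varepsilon$ and false count at most $\delta$, then for every real $t$,*
$$\mathbb P(L_n\le t)\le\varepsilon+e^t\delta .$$

A small false count therefore requires large odds. For a random code, the competitors contribute $\sum_{j\ne\mathsf m}e^{i_n(j)}\approx M$ near capacity, so $L_n\approx i_n-\log M$. The next theorem shows that no code does appreciably better.

**Theorem 3.2 (Posterior Odds Theorem).** *For each $\kappa\ge1$ there is a constant $A=A(w,\kappa)$ with the following property. Take any code with $M\ge2$, any output law $q\ge w$, any positive integer $N\le\kappa\log M$ and any $T\ge1$. Define*
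$$U=\max_{0\le n\le N}\big[\min(L_n,T)-(i_n-\log M)\big].$$
*Then for $0\le u\le\frac12\log M$,*
$$\mathbb P(U\ge u)\le24\exp\Big(-\frac u2+\frac{AT^2}{\log M}\Big).$$

**Remark (Why competitors must exist).** The classical counting argument shows that $\sum_je^{i_n(j)}$ is rarely much smaller than $M$. This says nothing about the competitors once the true message dominates the sum. We therefore erase a random fraction $s$ of the outputs, just enough to make the true term small. The competitors must then supply the whole sum. On average over the erasures, their terms grow by only a factor of about $e^{O(s^2N)}$. So they were already large before anything was erased.

**Block codes.** Theorems 3.1 and 3.2 together determine the cost of error detection.

**Theorem 3.3.** *There is $\eta=\eta(W)>0$ such that, for fixed $\varepsilon\in(0,1)$ and uniformly in $\delta\ge e^{-\eta n}$,*
$$\boxed{\log M^*(n,\varepsilon,\delta)=nC-\sqrt{nV_\varepsilon}\,\mathrm Q^{-1}(\varepsilon)+\log\delta+O\Big(\log n+\frac{(\log^+(1/\delta))^2}{n}\Big).}\tag{1}$$
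*If instead $\delta\le\varepsilon\to0$ and $\log(1/\delta)=o(n)$, then*
$$nC-\log M^*(n,\varepsilon,\delta)=(1+o(1))\Big(\sqrt{2nV_{\min}\log(1/\varepsilon)}+\log(1/\delta)\Big).\tag{2}$$
*For $\delta\le1$, both statements remain true when only erasure decoders are allowed.*

Taking $\delta=e^{-\beta\sqrt n}$ in (1) gives the mixed regime of Hayashi and Tan, and (2) gives their moderate-deviations regime. In both, the converse now covers every code, and the channel need not be additive.

**Stop-feedback codes.** Since Theorem 3.2 is uniform in time, it applies at the decoder's stopping time.

**Theorem 3.4.** *As $M\to\infty$, uniformly in $1/M\le\varepsilon<1$,*
$$C\ell^*(M,\varepsilon)=(1-\varepsilon)\Big[\log M+\log\Big(\log M+\frac1\varepsilon\Big)\Big]+O\Big(1+\frac{\log^2(1/\varepsilon)}{\log M}\Big).$$
*In particular, for fixed $\varepsilon\in(0,1)$, the largest stop-feedback code of mean length at most $\ell$ has*
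$$\boxed{\log M=\frac{\ell C}{1-\varepsilon}-\log\ell+O(1).}\tag{3}$$

**Exponents near capacity.** Consider sequences of codes with rate tending to $R$. Let $E_{\rm er}(R)$ be the best undetected-error exponent of erasure codes whose failure probability vanishes. Let $E_{\rm sf}(R)$ be the best error exponent of stop-feedback codes, with rate and exponent normalized by the mean length.

**Corollary 3.5.** *As $R\uparrow C$,*
$$C-R\le E_{\rm er}(R)\le E_{\rm sf}(R)\le C-R+O\big((C-R)^2\big).$$

**On achievability.** The achievability halves of these results come from known schemes that threshold the information density of a random code. The converses are the new part. Some hypothesis on $W$ is necessary: on the binary erasure channel, a decoder can avoid undetected errors altogether at every rate below capacity.

**How to use the theory.** Equation (1) prices each halving of $\delta$ at one bit, which is also the price of one check bit of an ideal hash. Up to the stated remainder, no joint design of error correction and error detection is cheaper.

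Full feedback is cheaper. With $C_1=\max_{x,x'}D(W(\cdot|x)\Vert W(\cdot|x'))$, its exponent is $(C_1/C)(C-R)$ (Burnashev, 1976). On the binary symmetric channel with crossover probability $0.11$, we have $C_1/C\approx4.7$. Corollary 3.5 shows that near capacity this entire factor is due to the encoder seeing the outputs.

## 4 The White Gaussian Channel at All Rates

A signal of duration $n$ is a vector $x_j\in\mathbb R^d$ with $\|x_j\|^2\le2nC$, where the dimension $d$ is unrestricted. The output is $Y=x_{\mathsf m}+Z$ with $Z$ standard Gaussian, and the capacity is $C$.

Fix $0<R<C$ and let $M=\lceil e^{nR}\rceil$. A pair $(E_1,E_2)$ is *achievable* if there are signal sets and erasure decoders with failure probability at most $e^{-nE_1+o(n)}$ and undetected-error probability at most $e^{-nE_2+o(n)}$. The ordinary reliability function is $E(R)=C/2-R$ for $R\le C/4$, and $E(R)=(\sqrt C-\sqrt R)^2$ otherwise.

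**Theorem 4.1.** *A pair with $E_1>0$ is achievable if and only if $E_1\le E(R)$ and $E_2\le F(E_1)$, where*
$$F(E_1)=\begin{cases}(\sqrt C-\sqrt{E_1})^2+C-2\sqrt{CR},&E_1\le R,\\[2pt](\sqrt{2C}-\sqrt{E_1+R})^2-R,&E_1\ge R.\end{cases}$$

Orthogonal signals attain this curve, so they are optimal at every rate and every erasure threshold. Letting $E_1\downarrow0$ gives Forney's decision-feedback exponent $2(C-\sqrt{CR})$.

## 5 Related Works

Forney (1968) derived the optimal erasure and list decoders and their random-coding exponents. Viterbi (1969) evaluated the trade-off for orthogonal signals and very noisy channels. Somekh-Baruch and Merhav (2011) and Hayashi and Tan (2015) computed exact ensemble performance. Tan and Moulin (2014) found the second-order rate when both error probabilities are fixed, in which case $\log\delta$ is lost in the remainder. Converses that allow full feedback, such as those of Burnashev (1976) and Nakiboğlu and Zheng (2012), apply to our codes. They cannot give Corollary 3.5, because it is false under full feedback.

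Polyanskiy, Poor and Verdú (2011) proved the achievability half of (3). Yavas, Kostina and Effros (2024) studied the same codes with few decoding times. With full feedback, Yavas and Tan (2024) reduced the loss to $(C/C_1)\log\ell+O(\log\log\ell)$. Together with (3), their result shows that stop feedback and full feedback have different second-order terms. To our knowledge, no matching converse for arbitrary codes was available in the regimes of Theorems 3.3 and 3.4, or for Theorem 4.1 with $E_2>E_1$.

Behboodi et al. (2025) extended the inequality of Verdú and Han (1994) to lists of variable size. Their inequality, followed by a Berry–Esseen expansion, is the model for Theorems 3.1 and 3.3. Our treatment of input types follows Strassen (1962) and Polyanskiy, Poor and Verdú (2010). Perturbing an inference problem with a weak erasure channel is a familiar device; see Montanari (2008). Appendix B uses the simplex bound of Rankin (1955) and a monotonicity property of Gaussian maxima found in Chernozhukov, Chetverikov and Kato (2015).

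## 6 Conclusion

Without feedback to the encoder, the posterior odds of the true message cannot run appreciably ahead of its information density near capacity. This fact fixes the cost of error detection for block codes and the second-order term for stop-feedback codes. Two questions remain open here. We do not determine the exponents of discrete channels at a fixed distance from capacity, and we do not classify the channels with zero transition probabilities for which (1) and (3) hold.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

Let $W_j$ be the output law given message $j$. On the event $L_n\le t$ we have $W_{\mathsf m}(y)\le e^t\sum_{j\ne\mathsf m}W_j(y)$. Hence
$$\mathbb P(L_n\le t,\ \mathsf m\in\Gamma)\le\frac{e^t}M\sum_y\sum_jW_j(y)\,|\Gamma(y)\setminus\{j\}|\le e^t\delta .$$
Adding $\mathbb P(\mathsf m\notin\Gamma)\le\varepsilon$ proves the claim. For continuous outputs, replace the sum over $y$ by an integral. ∎

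### A.2 Proof of Theorem 3.2

Write $\Lambda=\log M$ and set
$$a=\max(4,64b^2\kappa),\qquad s=\frac{aT}\Lambda,\qquad A=\frac{5a^2\kappa}{w^2}.$$
If $s>1$, then $AT^2/\Lambda\ge\Lambda/4\ge u/2$ and the claim is trivial. So assume $s\le1$, and put
$$\theta=\frac{\sqrt{Nu/2}}w,\qquad\Delta=s\theta+\frac{4s^2N}w,\qquad\lambda=5Me^{\Delta-u}.$$
Since $s\theta\le u/2+s^2N/(4w^2)$ and $N\le\kappa\Lambda$,
$$\Delta\le\frac u2+\frac{AT^2}\Lambda.\tag{4}$$

Let $\mathcal E\subseteq\{1,\dots,N\}$ contain each index with probability $s$, independently of the other indices and of $(\mathsf m,Y)$. Define
$$\varphi_{jk}=\frac{q(Y_k)}{W(Y_k|x_{jk})}-1\in[-1,\,1/w-1].$$
Because $W$ has no zeros, $\varphi_{jk}$ has mean zero given $\mathsf m=j$. Call $j$ *regular at time $n$* if $\sum_{k\le n,\,k\notin\mathcal E}\varphi_{jk}\le\theta$. Let
$$\tilde\imath_n(j)=\sum_{k\le n,\,k\notin\mathcal E}\imath(x_{jk};Y_k),\qquad S_n=\sum_{j\text{ regular at }n}e^{\tilde\imath_n(j)} .$$
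Thus $S_n$ is the weighted size of the list of regular messages. Let $\sigma$ be the first $n\le N$ with $S_n\le\lambda$, and put $\sigma=\infty$ if there is none.

**Step 1: the weighted list is rarely small.** Fix $\mathcal E$. Regularity at time $n$, the sum $S_n$ and the event $\{\sigma=n\}$ depend only on the unerased outputs up to time $n$. Given $\mathsf m=j$, these outputs have density $e^{\tilde\imath_n(j)}$ with respect to independent draws from $q$. Therefore
$$\mathbb P(\sigma\le N,\ \mathsf m\text{ regular at }\sigma)=\frac1M\sum_{n\le N}\mathbb E_q[S_n;\ \sigma=n]\le\frac\lambda M .$$
By Hoeffding's maximal inequality, $\mathsf m$ is irregular at some time $n\le N$ with probability at most $e^{-2w^2\theta^2/N}=e^{-u}$. Averaging over $\mathcal E$ gives
$$\mathbb P(\sigma\le N)\le6e^{\Delta-u}.\tag{5}$$

**Step 2: if $U\ge u$, the weighted list is often small.** Fix a realization of $(\mathsf m,Y_1^N)$ with $U\ge u$. For some $n\le N$,
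$$\sum_{j\ne\mathsf m}e^{i_n(j)}\le Me^{-u}\qquad\text{and}\qquad i_n\le\Lambda-u+T.\tag{6}$$
Only $\mathcal E$ is random in this step. Define
$$J=\Big\{j\ne\mathsf m:\ \sum_{k\le n}\varphi_{jk}\le\theta+4sN/w\Big\},$$
which does not depend on $\mathcal E$. For $j\in J$,
$$\mathbb E_{\mathcal E}\,e^{\tilde\imath_n(j)}=e^{i_n(j)}\prod_{k\le n}(1+s\varphi_{jk})\le e^{i_n(j)+\Delta}.\tag{7}$$
Each of the following events fails with probability at most $1/4$:

1. $|\mathcal E|\le4sN$, by Markov's inequality.
2. $\sum_{j\in J}e^{\tilde\imath_n(j)}\le4Me^{\Delta-u}$, by (6), (7) and Markov's inequality.
3. $\tilde\imath_n(\mathsf m)\le(1-s)i_n+2b\sqrt{sN}$, by Chebyshev's inequality.

Suppose all three hold. By the first, every competitor that is regular at time $n$ lies in $J$. By the third, together with (6) and $u\le\Lambda/2$,
$$\tilde\imath_n(\mathsf m)\le\Lambda-u+T-\frac{aT}2+2b\sqrt{a\kappa T}\le\Lambda-u .$$
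The last step uses $aT/4\ge T$ and $aT/4\ge2b\sqrt{a\kappa T}$. With the second event, this gives $S_n\le4Me^{\Delta-u}+Me^{-u}\le\lambda$, so $\sigma\le N$.

We have shown that $\mathbb P(\sigma\le N)\ge\frac14\mathbb P(U\ge u)$. The theorem follows from (5) and (4). ∎

### A.3 Proof of Theorem 3.3

**Reduction to one type.** We take $\eta\le C/2$, so in the converse we may assume $\log M\ge nC/3$. Group the messages by the type of their codeword. Groups of size below $M(n+1)^{-|\mathcal X|-1}$ contain at most a fraction $1/n$ of all messages. Deleting competitors can only increase $L_n$. By Theorem 3.1, for each $t$ there is therefore a subcode of a single type $P$ and of size $M'\ge M(n+1)^{-|\mathcal X|-1}$ in which
$$\mathbb P(L_n\le t)\le\frac{\varepsilon+e^t\delta}{1-1/n}.$$
Apply Theorem 3.2 to this subcode with $q=PW$, $N=n$, $\kappa=\max(1,4/C)$ and $T=\max(t,1)$. For $\nu\in(0,1)$ put
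$$u=\frac{2AT^2}{\log M'}+2\log\frac{24}\nu,\qquad\gamma=\log M'+t-u .$$
For the choices of $t$ and $\nu$ below, $u\le\frac12\log M'$ once $\eta$ is small and $n$ is large. If $L_n>t$ and $i_n<\gamma$, then $U\ge u$. Hence
$$\mathbb P(i_n<\gamma)\le\frac{\varepsilon+e^t\delta}{1-1/n}+\nu.\tag{8}$$
Here $i_n$ is distributed as a sum of $n$ independent bounded variables, with mean $nI(P)$ and variance $nV(P)$.

**Converse in (1).** Take $t=-\log(n\delta)$ and $\nu=1/n$. The right side of (8) is then $\varepsilon+O(1/n)$.

Let $d$ be the distance from $P$ to $\Pi$. We have
$$C-I(P)=\sum_xP(x)\big[C-D(W(\cdot|x)\Vert q^*)\big]+D(PW\Vert q^*).$$
The brackets are nonnegative, and $\Pi$ is the polytope on which the first sum vanishes and $PW=q^*$. Pinsker's inequality and Hoffman's error bound for linear systems give $I(P)\le C-c_1d^2$ with $c_1>0$. Also, $V$ is Lipschitz, so $V(P)\ge V_{\min}/2$ whenever $d\le c_2$, for some $c_2>0$.

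If $d>c_2$, Chebyshev's inequality and (8) give $\gamma\le n(C-c_1c_2^2)+O(\sqrt n)$. If $d\le c_2$, the Berry–Esseen theorem gives
$$\begin{aligned}\gamma&\le nI(P)-\sqrt{nV(P)}\,\mathrm Q^{-1}(\varepsilon)+O(1)\\&\le nC-\sqrt{nV_\varepsilon}\,\mathrm Q^{-1}(\varepsilon)-c_1nd^2+O(\sqrt n\,d+1).\end{aligned}$$
In both cases $\gamma\le nC-\sqrt{nV_\varepsilon}\,\mathrm Q^{-1}(\varepsilon)+O(1)$. Since $\log M\le\gamma-t+u+O(\log n)$, the converse follows.

**Converse in (2).** Take $t=\log(\varepsilon/\delta)$ and $\nu=\varepsilon$. The right side of (8) is then at most $4\varepsilon$.

We use Cramér's moderate-deviation estimate. A centered sum of $n$ independent, uniformly bounded variables with variance $v\asymp n$ falls below $-x\sqrt v$ with probability $e^{-(1+o(1))x^2/2}$, whenever $x\to\infty$ and $x=o(\sqrt n)$.

Pass to a subsequence along which $P$ converges. If the limit lies in $\Pi$, this estimate gives
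$$\gamma\le nC-(1-o(1))\sqrt{2nV_{\min}\log(1/\varepsilon)}.$$
If not, Chebyshev's inequality gives the stronger bound $\gamma\le nC-\Omega(n)$. Finally, $u=o(\log(1/\delta))+O(\log(1/\varepsilon))$, and both $\log(1/\varepsilon)$ and $\log n$ are $o(\sqrt{n\log(1/\varepsilon)})$. This proves the converse.

**Achievability.** Draw all code symbols independently from a law in $\Pi$ with the required variance. Take $q=q^*$ and $\Gamma=\{j:i_n(j)\ge\gamma\}$. Averaged over codebooks, the failure probability is $\mathbb P(i_n<\gamma)$. The average false count is at most $Me^{-\gamma}$, because $\mathbb Ee^{i_n(j)}=1$ for $j\ne\mathsf m$.

For (1), Berry–Esseen provides $\gamma=nC-\sqrt{nV_\varepsilon}\,\mathrm Q^{-1}(\varepsilon)-O(1)$ with $\mathbb P(i_n<\gamma)\le\varepsilon-2n^{-1/2}$. Take $M=\lfloor\delta e^\gamma/n^2\rfloor$. By Markov's inequality, the codebook has failure probability above $\varepsilon-n^{-1/2}$ with probability at most $1-n^{-1/2}$. It has false count above $\delta/n$ with probability at most $1/n$. Some codebook avoids both events.

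For (2), the moderate-deviation estimate provides $\gamma=nC-(1+o(1))\sqrt{2nV_{\min}\log(1/\varepsilon)}$ with $\mathbb P(i_n<\gamma)\le\varepsilon/6$. Take $M=\lfloor\delta e^\gamma/6\rfloor$. By Markov's inequality, some codebook has failure probability at most $\varepsilon/2$ and false count at most $\delta/2$.

To obtain an erasure decoder, erase unless $|\Gamma|=1$. This raises the failure probability by at most the false count, for which both choices leave room when $\delta\le1$. ∎

### A.4 Proof of Theorem 3.4

Take $q=q^*$ and put
$$\Lambda=\log M,\qquad c_0=\frac C{4b},\qquad T=\log\max\Big(c_0\Lambda,\frac1\varepsilon\Big).$$
For large $M$ we have $1\le T\le\Lambda$ and $T=\log(\Lambda+1/\varepsilon)+O(1)$.

**Converse.** We may assume $\mathbb E\tau<\infty$. Condition on the common randomness, so that the code and decoder are deterministic. Let $n_0=\Lambda/(2b)$ and $N=\lfloor4\Lambda/C\rfloor$, and define $U$ as in Theorem 3.2.

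Surely $U\le T+\Lambda+bN=O(\Lambda)$. So $U^+$ is at most a constant multiple of $\min(U^+,\Lambda/2)$, and integrating the tail bound gives
$$\mathbb EU^+=O(1+T^2/\Lambda).$$

Next define
$$D_n=\sum_{k\le n}D(W(\cdot|x_{\mathsf mk})\Vert q^*)\le Cn,\qquad G=C\tau+i_\tau-D_\tau .$$
The martingale $i_n-D_n$ has bounded increments, so $\mathbb EG=C\,\mathbb E\tau$ by optional stopping. Let $U'=\sup_{n\ge0}(D_n-i_n-Cn/2)\ge0$. Hoeffding's inequality, summed over $n$, gives $\mathbb EU'=O(1)$. By construction,
$$G\ge i_\tau\qquad\text{and}\qquad G+U'\ge C\tau/2 .\tag{9}$$

Let $\mathcal C$ be the event of correct decoding and $\mathcal B=\{n_0<\tau\le N\}$. We claim that
$$G+U^++U'\ge(\Lambda+T)\mathbf 1_{\mathcal C\cap\{\tau>n_0\}}-e^{T-L_\tau}\mathbf 1_{\mathcal C\cap\mathcal B}+c_0\Lambda\,\mathbf 1_{\mathcal C^c\cap\mathcal B}.\tag{10}$$
This follows from (9) in each of four cases.

- On $\mathcal C\cap\mathcal B$, we have $i_\tau+U\ge\Lambda+\min(L_\tau,T)\ge\Lambda+T-e^{T-L_\tau}$.
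- On $\mathcal C\cap\{\tau>N\}$, we have $C\tau/2\ge2\Lambda\ge\Lambda+T$.
- On $\mathcal C^c\cap\mathcal B$, we have $C\tau/2\ge c_0\Lambda$.
- Elsewhere the right side of (10) is zero.

Let $\pi$ be the posterior probability of the decoded message given $Y_1^\tau$. On $\mathcal C$ we have $e^{-L_\tau}=(1-\pi)/\pi$. Since $\mathcal B$ is determined by $Y_1^\tau$,
$$\mathbb E[e^{-L_\tau};\ \mathcal C\cap\mathcal B]=\mathbb E[1-\pi;\ \mathcal B]=\mathbb P(\mathcal C^c\cap\mathcal B).$$
At times $n\le n_0$, every posterior probability is at most $w^{-n}/M\le M^{-1/2}$. Hence $\mathbb P(\mathcal C,\ \tau\le n_0)\le M^{-1/2}$. Taking expectations in (10) gives
$$C\,\mathbb E\tau\ge(\Lambda+T)\,\mathbb P(\mathcal C)-(e^T-c_0\Lambda)\,\mathbb P(\mathcal C^c)-O(1+T^2/\Lambda).$$
Now average over the common randomness. Since $0\le(e^T-c_0\Lambda)\varepsilon\le1$, we obtain
$$C\,\mathbb E\tau\ge(1-\varepsilon)(\Lambda+T)-O(1+T^2/\Lambda).$$
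This is the required bound, because $T^2/\Lambda=O(1+\log^2(1/\varepsilon)/\Lambda)$.

**Achievability.** We use the scheme of Polyanskiy, Poor and Verdú (2011). Draw infinite codewords from a law in $\Pi$. Stop as soon as some $i_n(j)$ reaches $\Lambda+T$, and announce such a $j$.

For $j\ne\mathsf m$, the process $e^{i_n(j)}$ is a nonnegative martingale of mean one. By Ville's inequality the error probability is at most $e^{-T}\le\varepsilon$. Wald's identity, applied to the true message, gives $C\,\mathbb E\tau\le\Lambda+T+b$.

Now give up at time zero with probability $\varepsilon-e^{-T}$. The error probability remains at most $\varepsilon$, and
$$C\,\mathbb E\tau\le(1-\varepsilon+e^{-T})(\Lambda+T+b)=(1-\varepsilon)(\Lambda+T)+O(1).$$
For fixed $\varepsilon$, solving $\Lambda+\log\Lambda=\ell C/(1-\varepsilon)+O(1)$ gives (3). ∎

### A.5 Proof of Corollary 3.5

The threshold code of A.3 with $\gamma=nC-n^{2/3}$ gives the first inequality. Retransmitting the block after each erasure gives the second.

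For the third, apply Theorem 3.4 with $\log M\sim R\ell$ and $\varepsilon=e^{-E\ell}$. There is a constant $A'>0$ such that
$$E-A'E^2/R\le C-R\qquad\text{whenever }0<E<\min(E_{\rm sf}(R),R).$$
For $R$ near $C$, this inequality fails at $E=(C-R)+4A'(C-R)^2/R$. So $E_{\rm sf}(R)$ is at most that value. ∎

## B Proof of Theorem 4.1

Put $c=\sqrt C$ and $r=\sqrt R$. For $0<E_1\le E(R)$, define
$$(k,h)=\begin{cases}\big(r,\ c-\sqrt{E_1}\big),&E_1\le R,\\[2pt]\big(\sqrt{(E_1+R)/2},\ c-\sqrt{(E_1+R)/2}\big),&E_1\ge R.\end{cases}$$
The difference $h-k$ decreases with $E_1$ and vanishes at $E_1=E(R)$. Thus $r\le k\le h<c$, and direct substitution gives
$$E_1=(c-h)^2+k^2-r^2,\qquad F(E_1)=E_1+2c(h-k).\tag{11}$$

**Lemma B.1.** *Let $u_j$ be finitely many linearly independent unit vectors, let $\mu_j\ge0$, and put $\zeta_j=\langle Z,u_j\rangle+\mu_j$. Then $\mathbb P(\max_j\zeta_j\ge x)/\mathrm Q(x)$ is nondecreasing in $x$.*

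*Proof.* With $\phi$ the standard normal density, the maximum has density
$$\sum_j\phi(x-\mu_j)\,\mathbb P(\zeta_l\le x\text{ for all }l\mid\zeta_j=x).$$
The variables $\zeta_l-\langle u_l,u_j\rangle\zeta_j$ are independent of $\zeta_j$. The conditioned event asks them to lie below the thresholds $(1-\langle u_l,u_j\rangle)x$, so its probability is nondecreasing in $x$. So is $\phi(x-\mu_j)/\phi(x)$. The density divided by $\phi$ is therefore nondecreasing, and hence so is the ratio of the tails. ∎

**Converse.** Give each signal one private extra coordinate, which the decoder ignores, so that its energy becomes exactly $2nC+1$. The normalized signals $e_j$ are then linearly independent unit vectors.

Call $j\ne m$ a *neighbor* of $m$ if $\rho_{mj}=\langle e_m,e_j\rangle\ge-1/n$. Define
$$\xi_{mj}=\frac{\langle Z,\,e_j-\rho_{mj}e_m\rangle}{1-\rho_{mj}},\qquad\Xi_m=\max_{j\text{ neighbor of }m}\xi_{mj},$$
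with $\max\emptyset=-\infty$. For any amplitude $\alpha$, the point $y=\alpha e_m+Z$ satisfies
$$\langle y,e_m-e_j\rangle=(1-\rho_{mj})\big(\langle y,e_m\rangle-\xi_{mj}\big),\tag{12}$$
and $\langle y,e_m\rangle\sim N(\alpha,1)$ is independent of $\Xi_m$.

*Step 1: a short list on a weaker channel.* Let $\Gamma(y)$ consist of those $m$ for which $\langle y,e_m\rangle>\langle y,e_j\rangle$ for every neighbor $j$. Two members of $\Gamma(y)$ cannot be neighbors. Expanding $\|\sum_{m\in\Gamma}e_m\|^2\ge0$ therefore gives $|\Gamma|\le n$.

Fix $0<r'<r$ and transmit at amplitude $\alpha=\sqrt{2n}\,r'$. The log-likelihood ratio $i$ of the true message against pure noise is $N(nr'^2,2nr'^2)$. With $\gamma=n(r'^2+r^2)/2$, a change of measure to pure noise gives
$$\mathbb P(\mathsf m\in\Gamma)\le\mathbb P(i>\gamma)+ne^\gamma/M\to0 .$$
By (12), the left side is at least $\frac12\mathbb P(\Xi_{\mathsf m}<\alpha)$. Hence $\mathbb P(\Xi_{\mathsf m}\ge\alpha)\to1$.

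*Step 2: raising the best competitor.* Fix $m$. For each neighbor $j$, write $\xi_{mj}=\langle Z,u_j\rangle/\omega_j$, where $u_j$ is a unit vector and
$$\omega_j=\sqrt{\frac{1-\rho_{mj}}{1+\rho_{mj}}}\le\omega:=\sqrt{\frac{n+1}{n-1}} .$$
Apply Lemma B.1 with $\mu_j=\alpha(\omega-\omega_j)$, and let $\beta=\sqrt{2n}\,k\ge\alpha$. The event $\max\zeta_j\ge\omega\alpha$ equals $\{\Xi_m\ge\alpha\}$, and the event $\max\zeta_j\ge\omega\beta$ implies $\Xi_m\ge\beta$. Averaging over $m$,
$$\mathbb P(\Xi_{\mathsf m}\ge\beta)\ge(1-o(1))\frac{\mathrm Q(\omega\beta)}{\mathrm Q(\omega\alpha)}=e^{-n(k^2-r'^2)+o(n)}.$$

*Step 3: the true channel.* The log-odds $L$ are at most the log-likelihood ratio against any single competitor $j$, which is $\sqrt{2nC+1}\,\langle Y,e_{\mathsf m}-e_j\rangle$. Suppose that $\Xi_{\mathsf m}\ge\beta$ and $\langle Y,e_{\mathsf m}\rangle\le\sqrt{2n}\,h$. By (12) and $h\ge k$,
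$$L\le t:=\Big(1+\frac1n\Big)\sqrt{2n(2nC+1)}\,(h-k)=2nc(h-k)+o(n).$$
The two events are independent, so
$$\mathbb P(L\le t)\ge e^{-n[(c-h)^2+k^2-r'^2]+o(n)}.$$
Apply Theorem 3.1, let $r'\uparrow r$, and use (11). This shows that, for every $E_1\in(0,E(R)]$, no achievable pair exceeds $(E_1,F(E_1))$ strictly in both coordinates.

Since $F$ is continuous, every achievable pair with $0<E_1\le E(R)$ satisfies $E_2\le F(E_1)$. An undetected error is also a failure, so a failure exponent $E_1>E(R)$ would make $(E_1,E_1)$ achievable. This is excluded because $F(E(R))=E(R)$.

**Achievability.** Use orthogonal signals of full energy, and let $H_j=\langle Y,e_j\rangle/\sqrt{2n}$. These variables are independent Gaussians of variance $1/(2n)$, with mean $c$ for $j=\mathsf m$ and mean zero otherwise. Put $g=h-k\ge0$. Announce $m$ if
$$H_m>g+\max\big(r,\ \max_{j\ne m}H_j\big),$$
and erase if there is no such $m$.

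For $x\ge r$, some wrong $H_j$ exceeds $x$ with probability at most $e^{-n(x^2-r^2)}$. Summing over a grid of mesh $1/n$, the failure exponent is at least
$$\min_{x\ge r}\big[(c-x-g)_+^2+x^2-r^2\big].$$
An undetected error requires some wrong $H_j$ to exceed $g+\max(r,H_{\mathsf m})$. Its exponent is therefore at least
$$\min_{x\ge r}\big[(c-x)_+^2+(x+g)^2-r^2\big].$$
Both functions are convex, with derivative $2(h+k-c)$ at $x=k$. This derivative is nonnegative, and it vanishes unless $k=r$. Both minima are thus attained at $x=k$, where by (11) they equal $E_1$ and $F(E_1)$. ∎
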